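# Polynomial-Time Relative Entropy Coding with Redundancy $K^{2/3+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy coding passes a sample from a target $Q$ to a decoder that knows only a reference $P$, using about $K=\mathrm{KL}(Q\|P)$ nats. General-purpose codes take time exponential in $K$. We give an exact code that runs in expected polynomial time and uses $K+\tilde O(K^{2/3+\varepsilon})$ nats. The target is an arbitrary Gaussian-smoothed distribution on $\mathbb R^d$, accessed through its denoising posteriors as in a diffusion model. The reference may be any smoothed law with a Lipschitz denoiser, in particular any smoothed log-concave law. For shifted Gaussians the redundancy is $O(K^{1/2+\varepsilon})$ in every dimension.

## 1 Introduction

Many learning systems transmit a random sample rather than a prescribed value. Examples are the weights of a Bayesian neural network (Havasi et al., 2019), a latent representation (Flamich et al., 2020), and a noisy image in diffusion-based compression (Theis et al., 2022). This task is called relative entropy coding, or channel simulation.

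Formally, an encoder knows a target $Q$ on $\mathbb R^d$. The encoder and a decoder both know a reference $P$, and they share randomness. After one message, the decoder must output a sample from $Q$. Put $D=\mathrm{KL}(Q\|P)$. Then $D+O(\log(2+D))$ nats suffice (Harsha et al., 2010; Li and El Gamal, 2018). When $Q$ is the conditional law of a channel and $P$ is its output law, the mean of $D$ is also a lower bound. The excess over $D$ is the *redundancy*.

These codes inspect exponentially many candidates. The usual remedy is to cut the problem into pieces of small divergence, each with its own logarithmic overhead (Yang and Mandt, 2026). In polynomial time this gives redundancy of order $D\log\log D/\log D$. We ask whether redundancy $D^{1-c}$ is possible in polynomial time for targets without product structure. We show that it is, for every $c<1/3$, by building three codes on top of one another:

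- SIGN, for independent bits that may each carry very little information (Section 3.1);
- SHIFT, for a Gaussian whose mean is known only to the encoder (Section 3.2);
- TRACK, for general targets (Section 3.3).

### 1.1 Stochastic localization

Let $Y\sim\mu$, let $B$ be an independent Brownian motion, and set

$$\theta_t=tY+B_t. \tag{1}$$

This is the stochastic localization process (Eldan, 2013; El Alaoui and Montanari, 2022). It is a diffusion with drift $\mathbb E[Y\mid\theta_t]$, and $\theta_1\sim\mu*N(0,I)$.

Its short increments are close to shifted Gaussians, so one may try to transmit them in rounds. Long rounds distort the law of the sample. Short rounds make us pay the overhead of the Gaussian code many times.

### 1.2 Error feedback

Error feedback adds the error of one message to the next message (Seide et al., 2014). In its primal form, a public iterate follows a private one, and a contraction inequality controls their distance. Gruntkowska et al. (2023) use this technique for optimization, and Karagulyan and Richtárik (2023) use it for Langevin iterations.

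In TRACK, the encoder privately runs (1) with no discretization error, driven by the noise in the samples that it transmits. The decoder holds an approximate copy. With rounds of relative length $\eta$, the corrections have relative size $\sqrt\eta$. Charging for them at that rate would give the exponent $3/4$. We show that their leading part is orthogonal to the previous drift, so their relative cost is only $O(\eta)$. This gives the exponent $2/3$.

### 1.3 Related work

Flamich and Gündüz (2026) survey the field. Without computational constraints, the optimal length is known up to a constant (Flamich et al., 2026). Agustsson and Theis (2020) show that the general task is computationally hard, so some access assumption is needed.

Fast codes exist for one-dimensional unimodal density ratios (Flamich, 2023). Layered quantizers simulate additive noise exactly (Wilson, 2000; Hegazy and Li, 2022). Applied coordinatewise, both pay an overhead for each coordinate. Flamich et al. (2020) and Theis et al. (2022) split a sample into Gaussian increments, as we do.

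The closest work is that of Sriramu et al. (2024). They use the polar transform of Arıkan (2009) to simulate $n$ independent copies of a binary-output channel with redundancy $o(n)$. A recent preprint (arXiv:2612.18863) uses polar codes for approximate simulation.

SIGN is the construction of Sriramu et al. with large random kernels, which Guruswami et al. (2020) and Wang and Duursma (2021) analyzed for channel coding. We need a bound that remains sharp as the information per bit tends to zero, and we prove it directly. We know of no published polynomial-time code with redundancy $D^{1-c}$ for general non-product targets.

### 1.4 Structure of the paper

Section 2 fixes the model, and Section 3 defines the codes. Section 4 states the guarantees, and Section 5 explains the main argument. Section 6 concludes. The appendices contain all proofs.

## 2 Problem setup

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The binary entropy function is $h_2$. The letter $C$ denotes absolute constants. We fix $\varepsilon\in(0,1/6)$; the constants $C_\varepsilon$ and those in running times may depend on it.

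### 2.1 Mathematical framework

**Definition 1 (Exact code).** The encoder sends one binary message, which is prefix-free given the shared randomness. The code is *exact* if the decoder's output has law $Q$. The *length* is $\ln2$ times the number of bits.

Real arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost. An integer $z$ is sent with $O(\log(2+|z|))$ bits.

**Definition 2 (Smoothed pair).** A pair $(Q,P)$ is $\sigma$-smoothed if $Q=\mu*N(0,\sigma^2I)$ and $P=\nu*N(0,\sigma^2I)$ for probability measures $\mu,\nu$.

We rescale so that $\sigma=1$. The posterior of $Y$ given $\theta_t=\theta$ in (1) is

$$\mu_{t,\theta}(dy)\propto e^{\langle\theta,y\rangle-t|y|^2/2}\mu(dy).$$

Let $m_\mu(t,\theta)$ be its mean. Define $m_\nu$ in the same way. Its Jacobian $\Sigma_\nu=\nabla_\theta m_\nu$ is the posterior covariance.

**Definition 3 (Regular reference).** For $\Lambda\ge1$, the reference is $\Lambda$-regular if $\Sigma_\nu(t,\theta)\preceq(\Lambda/t)I$ for all $\theta$ and all $t\in(0,1]$.

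This says that the optimal denoiser of $\nu$ is $\Lambda$-Lipschitz at every noise level of at least $\sigma$. By the Brascamp–Lieb inequality, every log-concave $\nu$ is $1$-regular. We impose no such condition on $\mu$.

**Access.** The encoder can draw from $\mu_{t,\theta}$. This is what an ideal diffusion model does when started from a noisy observation. Both parties can evaluate $m_\nu$. They know $\Lambda$ and bounds

$$K\ge D=\mathrm{KL}(Q\|P),\qquad M\ge\max\{4,\ \mathbb E_\mu|Y|^2/\sigma^2\}.$$

We put $\Gamma=\Lambda\ln M$.

## 3 The algorithms

Every call to a subroutine uses fresh shared randomness.

### 3.1 Independent bits: SIGN

A *source* is a pair $(S,X)$ in which $S$ is a bit. Write $H=H(S\mid X)$ in bits and $I=1-H$. Both parties can simulate the source and compute its posterior. The encoder holds $x_1,\dots,x_n$ and must deliver independent bits with laws $\Pr(S\in\cdot\mid X=x_j)$.

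Fix an integer $b=b(\varepsilon)\ge4$ and let $n=b^\ell$. Define a shared random bijection $F_\ell$ of $\{0,1\}^n$ recursively, with $F_0$ the identity. Draw a uniform permutation $\pi$ of $\{0,1\}^b$ and apply it to each of the $n/b$ blocks of the input. For $i=1,\dots,b$, collect the $i$-th bits of the images and apply an independent copy of $F_{\ell-1}$. Concatenate the results in this order.

**Algorithm 1: SIGN$(x)$**

1. The encoder samples $U=F_\ell(S_1,\dots,S_n)$ one bit at a time. It computes $q_j=\Pr(U_j=1\mid U_{<j},x)$ and couples $U_j$ maximally with a shared fair bit $\beta_j$.
2. Both parties rehearse step 1 on $n$ independent simulated inputs, using the same $F_\ell$ and otherwise fresh shared randomness. If position $j$ has $c_j$ disagreements, they set $\hat p_j=(c_j+1)/(n+2)$.
3. The encoder sends $U\oplus\beta$ by arithmetic coding under $\bigotimes_j\mathrm{Bernoulli}(\hat p_j)$. The output is $F_\ell^{-1}(U)$.

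Given the first $i-1$ image bits of all blocks, the blocks remain independent. The next posterior in a block is a sum over $2^b$ words. Recursion therefore computes all the $q_j$ in time $O_b(n\log 2n)$.

### 3.2 Shifted Gaussians: SHIFT

In a rare branch, SHIFT uses the layered quantizer. For coordinate $i$, share $\chi_i$, the norm of a standard Gaussian in $\mathbb R^3$, and $\zeta_i\sim\mathrm{Unif}[0,1]$. Send $k_i=\lfloor v_i/(2\chi_i)+\zeta_i\rfloor$ and output $2\chi_i(k_i-\zeta_i+\frac12)$. Given $\chi_i$, the error is uniform on $[-\chi_i,\chi_i]$. Unconditionally it is therefore standard normal.

**Algorithm 2: SHIFT$(v)$**

1. The encoder sends $m=\lfloor|v|^2\rfloor+1$ and appends a coordinate to $v$ so that $|v|^2=m$. Put $d'=d+1$ and $\hat v=v/\sqrt m$. Let $n$ be the least power of $b$ with $n\ge m^2$. Define
$$\lambda=\sqrt{m/n},\qquad j_*=\lceil\log_2(md'^2)\rceil,\qquad \rho(x)=\prod_{i=1}^ne^{-\lambda^2/2}\cosh(\lambda x_i).$$
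The *level* of $x$ is the least integer $j\ge0$ with $\rho(x)\le2^j$, capped at $j_*$.
2. The encoder privately draws $z\sim N(\lambda\mathbf 1,I_n)$ and sends its level $j$.
3. If $j<j_*$:
   - The encoder scans shared independent standard Gaussian matrices $G\in\mathbb R^{n\times d'}$. With $x=G\hat v$, it accepts with probability $2^{-j}\rho(x)\mathbf 1\{x\text{ has level }j\}$.
   - It sends the first accepted index. It then runs SIGN$(x)$ for the source with $S$ uniform on $\{\pm1\}$ and $X\sim N(\lambda S,1)$.
   - Both parties set $Z=G^\top S/\sqrt n$, where $S$ is the delivered vector of signs.
4. If $j=j_*$:
   - The encoder scans independent outputs $Z$ of the layered quantizer. For each, it draws $z\sim N(\lambda\mathbf 1,I_n)$ conditioned on $\sum_iz_i/\sqrt n=\langle Z,\hat v\rangle$, and accepts if $z$ has level $j_*$.
   - It sends the first accepted index and the corresponding integers $k_i$.
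5. The output is the first $d$ coordinates of $Z$.

### 3.3 General targets: TRACK

Fix $\eta\in(0,1/4]$ and define

$$\omega(t)=\min\{t/\Lambda,\,1-t\},\qquad t_0=1/M,\qquad \Delta_k=\eta\,\omega(t_k),\qquad t_{k+1}=t_k+\Delta_k.$$

Let $R$ be the first index with $1-t_R\le1/M$, and let $J=\lceil4d\eta^{-2}\ln M\rceil$. The state $\theta$ is private to the encoder. Both parties know the state $w$.

**Algorithm 3: TRACK**

1. The encoder draws $Y\sim\mu$. Set $\theta=w=\sqrt{t_0}\,\mathrm{SHIFT}(\sqrt{t_0}\,Y)$.
2. For $k=0,\dots,R-1$, with $h=\Delta_k/J$:
   - The encoder averages $J$ independent draws from $\mu_{t_k,\theta}$ and subtracts $m_\nu(t_k,\theta)$, obtaining $\hat a_k$. It sets
   $$c_k=\hat a_k+(\theta-w)/\Delta_k.$$
   - Both parties obtain $Z=\mathrm{SHIFT}(\sqrt{\Delta_k}\,c_k)$.
   - They take shared independent $g_0,\dots,g_{J-1}\sim N(0,hI)$, with average $\bar g$, and set $W_j=g_j-\bar g+\sqrt{\Delta_k}\,Z/J$.
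   - For $j=0,\dots,J-1$, with $\tau_j=t_k+jh$, the encoder draws a fresh $Y_j\sim\mu_{\tau_j,\theta}$. The states are updated by
   $$w\leftarrow w+h\,m_\nu(\tau_j,w)+W_j,\qquad \theta\leftarrow\theta+hY_j+W_j-hc_k.$$
3. Put $s=1-t_R$. The encoder draws $Y\sim\mu_{t_R,\theta}$. The output is
$$w+\sqrt s\;\mathrm{SHIFT}\big((\theta-w+sY)/\sqrt s\big).$$

## 4 Guarantees for the methods

### 4.1 Analysis of SIGN and SHIFT

We measure the overhead of a source by the potential $g(H)=\sqrt{H(1-H)}$.

**Proposition 1.** Take $b$ independent copies of any source, and let $U=\pi(S_1,\dots,S_b)$ for a uniform permutation $\pi$ of $\{0,1\}^b$. For fixed $\pi$, let $H_i^\pi=H(U_i\mid U_{<i},X_1,\dots,X_b)$. Then

$$\mathbb E_\pi\sum_{i=1}^bg(H_i^\pi)\le C\sqrt b\,(\ln b)\,g(H).$$

**Proposition 2.** SIGN is exact for every input. For a suitable $b(\varepsilon)$, and inputs that are independent copies of $X$, it sends at most $nI+C_\varepsilon n^{1/2+\varepsilon}\sqrt I+C$ bits in expectation.

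The factor $\sqrt I$ is essential here, because SHIFT spreads about $m$ nats over $m^2$ bits.

**Theorem 1.** For every $v\in\mathbb R^d$, SHIFT$(v)$ has law $N(v,I)$. Its expected time is polynomial in $d$ and $1+|v|^2$. Its expected length is at most

$$\tfrac12|v|^2+C_\varepsilon(1+|v|^2)^{1/2+\varepsilon}.$$

### 4.2 Analysis of TRACK

Let $e_k$ be the value of $\theta-w$ at time $t_k$.

**Proposition 3.** We have $\sum_{k\le R}\|e_k\|^2/\Delta_k\le C\eta(D+1)$. Moreover, $e_{k+1}=u_k+r_k$, where $\mathbb E[u_k\mid\theta_{t_k}]=0$ and

$$\sum_{k<R}\frac{\|u_k\|^2}{\Delta_k}\le8\eta D,\qquad\sum_{k<R}\frac{\|r_k\|^2}{\Delta_k}\le C\eta^2(D+1).$$

**Theorem 2.** TRACK is exact. It calls SHIFT at most $4\Gamma/\eta+2$ times, and the arguments $v$ of these calls satisfy

$$\tfrac12\sum\mathbb E|v|^2\le(1+C\eta)D+C.$$

Combining the two theorems gives our main result.

**Theorem 3.** Every smoothed pair with a $\Lambda$-regular reference, accessed as in Section 2.1, has an exact code of expected length at most

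$$\mathrm{KL}(Q\|P)+C_\varepsilon\big(\Gamma^{1/3}K^{2/3+\varepsilon}+\Gamma\big).$$

The code makes $O(d(K+\Gamma)\ln M)$ oracle calls. Its expected time is polynomial in $d$, $K$ and $\Gamma$.

*Table 1. Redundancy and running time.*

| Method | Target | Redundancy | Time |
|---|---|---|---|
| Li and El Gamal (2018) | general | $O(\log K)$ | exponential or worse |
| Splitting into pieces | decomposable | $O(K\log\log K/\log K)$ | polynomial |
| Sriramu et al. (2024) | $n$ i.i.d. binary channels | $o(n)$ | near-linear |
| Theorem 1 | shifted Gaussian | $O(K^{1/2+\varepsilon})$ | polynomial |
| Theorem 3, $\Lambda=O(1)$ | any smoothed law | $\tilde O(K^{2/3+\varepsilon})$ | polynomial |

### 4.3 Discussion on the code length

For a log-concave reference, the dimension and the smoothing scale enter the redundancy only through $\ln M$. The next two results need no posterior oracle.

**Corollary 1.** Let $P=N(0,I)$. Let $Q$ be a finite mixture of Gaussians, known only to the encoder, whose covariances are at least $\sigma^2I$ for a known $\sigma\le1$. Then Theorem 3 holds with $\Gamma=\ln M$. The total expected time is polynomial in $d$, $K$, $\ln M$ and the number of components.

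**Corollary 2.** Let $P=N(0,I)$ and $Q\propto e^{-f}$, where $0\prec\alpha I\preceq\nabla^2f\preceq LI$ and the encoder can evaluate $\nabla f$. For $\delta\in(0,1)$, there is a code whose output is within $\delta$ of $Q$ in total variation. Its length obeys the bound of Theorem 3 with $\Gamma=\ln\big(4+(2d+4K)Ld/\delta^2\big)$. Its time is polynomial in $d,K,L,1/\alpha$ and $1/\delta$.

Theorem 2 has relative excess $O(\Gamma/R)$ with $R$ rounds. The order $1/R$ is unavoidable for a sum of shifted Gaussians.

**Proposition 4.** Let $P=N(0,I)$ and $Q=N(0,I/2)$. Fix $h_1,\dots,h_R>0$ with sum $1$. Suppose that $Z_k\sim N(v_k,I)$ given the past, with $v_k$ predictable, and that $\sum_k\sqrt{h_k}Z_k\sim Q$. Then $\frac12\sum_k\mathbb E|v_k|^2\ge(1+\frac1{2R})D$.

## 5 General scheme of the proofs

The first lemma says that the feedback never changes the law of the private state.

**Lemma 1.**

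(i) We have $R\le4\Gamma/\eta$, $\ \Delta_k\le\eta t_k/\Lambda$ and $\Delta_{k+1}\ge\frac34\Delta_k$. Also $\Delta_k\le\frac43\eta\,\omega(t)$ for $t\in[t_k,t_{k+1}]$.

(ii) The successive values of $\theta$, followed by the output, have the joint law of (1) at the corresponding times.

We join these values by independent Brownian bridges, so that the whole path has the law of (1). The quantity that the encoder pays for is the drift difference

$$a_t=m_\mu(t,\theta_t)-m_\nu(t,\theta_t).$$

The second lemma shows that $D$ controls both its size and its variation.

**Lemma 2.** There is a square-integrable martingale $N$ on $[t_0,1]$, in the filtration of $\theta$, with the following properties. Put

$$E_k=\int_{t_k}^{t_{k+1}}\|a_t\|^2dt,\qquad V_k=\|N_{t_{k+1}}-N_{t_k}\|^2.$$

Then

$$\sum_{k<R}E_k\le2D,\qquad\sum_{k<R}\Delta_kV_k\le8\eta D,\qquad\Delta_k\|a_{t_k}\|^2\le e^{2\eta}E_k, \tag{2}$$

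and, for $t\in[t_k,t_{k+1}]$,

$$\|a_t-a_{t_k}-(N_t-N_{t_k})\|\le\eta\sqrt{E_k/\Delta_k}. \tag{3}$$

Round $k$ cancels the old error $e_k$. It creates a new error whose leading part $u_k$ is a time average of increments of $N$. In the cost of the next round, $u_k$ is paired with $a_{t_{k+1}}$. Since $u_k$ is orthogonal to $a_{t_k}$, only the increment $a_{t_{k+1}}-a_{t_k}$ contributes. Both factors then have relative size $\sqrt\eta$, which gives Theorem 2.

By Theorem 1, the total redundancy is about $\eta K+\sqrt{\Gamma K/\eta}$. Balancing these terms gives Theorem 3.

## 6 Conclusion

Access to denoising posteriors suffices for exact relative entropy coding in polynomial time, with redundancy $\tilde O(K^{2/3+\varepsilon})$. The target needs no convexity or independence structure.

### 6.1 Future work

We do not reach the logarithmic redundancy of exponential-time codes, and we do not prove that $2/3$ is optimal. A Gaussian code with redundancy exponent $\beta$ would give the exponent $1/(2-\beta)$ through Theorem 2. Our constants grow quickly as $\varepsilon\to0$, so an implementation would need smaller kernels. It would also be useful to remove the regularity condition on the reference.

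## Appendix A. Proofs of the propositions

### A.1 Proof of Proposition 1

Put $H_i=\mathbb E_\pi H_i^\pi$. Since $g$ is concave, it suffices to bound $\sum_ig(H_i)$. Define

$$A_r=\sum_{i\le r}(1-H_i),\qquad B_r=\sum_{i>r}H_i.$$

For an integer $r_0\in[0,b]$, let

$$\mathcal D=\sum_{r=1}^{r_0}A_r+\sum_{r=r_0}^{b-1}B_r=\sum_{i\le r_0}(r_0-i+1)(1-H_i)+\sum_{i>r_0}(i-r_0)H_i.$$

Use $g(H_i)\le\sqrt{1-H_i}$ for $i\le r_0$ and $g(H_i)\le\sqrt{H_i}$ otherwise. Cauchy–Schwarz gives

$$\sum_ig(H_i)\le\sqrt{2(1+\ln b)\,\mathcal D}.$$

It remains to find $r_0$ with

$$\mathcal D\le Cb\min\{H,I\}\ln b. \tag{4}$$

**Collisions.** Write $S,X$ for the whole block. Let $p$ be the posterior probability of the true word $S$ given $X$, and let $T=-\log_2p$. Then $\mathbb ET=bH$. Let $p_r$ be the posterior probability of the true prefix $U_{\le r}$ given $X$ and $\pi$. The chain rule gives

$$A_r=\mathbb E\log_2(2^rp_r),\qquad B_r=\mathbb E\log_2(p_r/p).$$

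The images of two distinct words share their first $r$ bits with probability $\gamma_r=(2^{b-r}-1)/(2^b-1)\le2^{-r}$. Hence $\mathbb E[p_r\mid S,X]=p+\gamma_r(1-p)$. By Jensen's inequality,

$$A_r\le\mathbb E\log_2(1+2^{r-T}),\qquad B_r\le\mathbb E\log_2\big(1+2^{-r}(2^T-1)\big), \tag{5}$$

$$A_r\le\log_2\Big(1+\tfrac{2^r-1}{2^b-1}\big(\mathbb E[2^bp]-1\big)\Big). \tag{6}$$

**Variance.** For one copy, let $q\le1/2$ be the smaller posterior probability, let $y=1-2q$, and let $T_1$ be its term in $T$. We use the standard inequalities

$$4q(1-q)\le h_2(q)\le2\sqrt q,\qquad\mathbb Ey^2\le2I.$$

The last one is Pinsker's inequality. Now

$$\mathbb E[T_1^2\mid X]\le h_2(q)\log_2(1/q)\le2h_2(q)\log_2(2/h_2(q)),$$

so concavity gives $\mathbb ET_1^2\le2H\log_2(2/H)$. The inequality $x\ln^2x\le(x-1)^2$ at $x=1\pm y$ gives $\mathbb E(T_1-1)^2\le CI$. Therefore

$$\operatorname{Var}T\le Cb\min\{H,I\}\ln b\qquad\text{whenever }H\ge1/(4b^2). \tag{7}$$

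**Case 1: $b\min\{H,I\}\ge1$.** Take $r_0=\lfloor bH\rfloor$. For real $x$ we have $\sum_{j\ge0}\log_2(1+2^{x-j})\le C(1+x^2)$. Thus (5) gives $\mathcal D\le C(1+\operatorname{Var}T)$, and (7) gives (4).

**Case 2: $bI<1$.** Take $r_0=b$. Here $\mathbb E[2^bp]=(1+\mathbb Ey^2)^b\le1+CbI$. By (6), $A_r\le C2^{r-b}bI$, and summing gives (4).

**Case 3: $1/(4b^2)\le H<1/b$.** Take $r_0=0$. For $x\ge0$ we have $\sum_{r\ge0}\log_2(1+2^{-r}(2^x-1))\le C(x+x^2)$. Thus (5) gives $\mathcal D\le C(bH+\operatorname{Var}T)$, and (7) gives (4).

**Case 4: $H<1/(4b^2)$.** Take $r_0=0$. Let $L_j$ be the posterior odds against the true value of $S_j$. These variables are independent, and

$$\mathbb E\log_2(1+L_j)=H,\qquad\mathbb E\sqrt{L_j}=2\,\mathbb E\sqrt{q(1-q)}\le\sqrt H.$$

Expand $p_r/p$ over the words that collide with $S$. The function $\log_2(1+x)$ is subadditive and at most $2\sqrt x$, so

$$B_r\le2^{-r}\sum_{\emptyset\ne\mathcal J\subseteq[b]}\mathbb E\log_2\Big(1+\prod_{j\in\mathcal J}L_j\Big)\le2^{-r}\Big(bH+2\sum_{l\ge2}(b\sqrt H)^l\Big)\le5\cdot2^{-r}b^2H.$$

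We also have $B_r\le bH$. Summing the smaller of the two bounds gives (4). ∎

### A.2 Proof of Proposition 2

Each $\beta_j$ is independent of the past, so $U_j$ has its prescribed conditional law. This proves exactness.

For fixed $F_\ell$, let $H_j=H(U_j\mid U_{<j},X_1,\dots,X_n)$. Then $\sum_j(1-H_j)=nI$. The first $i-1$ groups of outputs are in bijection with the first $i-1$ image bits of all blocks. So group $i$ is $F_{\ell-1}$ applied to independent copies of a source with entropy $H_i^\pi$. Induction with Proposition 1 gives

$$\mathbb E\sum_jg(H_j)\le(C\sqrt b\ln b)^\ell\sqrt I. \tag{8}$$

Still for fixed $F_\ell$, let $p_j=\Pr(U_j\ne\beta_j)=\mathbb E|q_j-\frac12|$. There are two cases.

- If $H_j\le1/2$, then $h_2(p_j)\le1\le1-H_j+g(H_j)$.
- If $H_j>1/2$, Pinsker's inequality gives $p_j\le\sqrt{(1-H_j)/2}\le g(H_j)$. We then use $h_2(p_j)\le p_j\log_2(en)+1/n$.

Together these give

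$$\sum_jh_2(p_j)\le nI+\log_2(en)\sum_jg(H_j)+1.$$

For a binomial count $c_j$, both $\mathbb E[p_j/\hat p_j]$ and $\mathbb E[(1-p_j)/(1-\hat p_j)]$ are at most $(n+2)/(n+1)$. By Jensen's inequality, using the estimates costs fewer than two bits in total. Arithmetic coding costs at most two more. Choose $b$ so that $C\ln b\le b^{\varepsilon/2}$ and apply (8). ∎

### A.3 Proof of Proposition 3

The posterior mean is the best estimator of $Y$, so

$$\|Y-m_\mu(t,\theta_t)\|^2\le\|Y-\theta_t/t\|^2=d/t.$$

Put $\kappa_k^2=d/(Jt_k)$. By Lemma 1,

$$\|\hat a_k-a_{t_k}\|\le\kappa_k,\qquad\sum_{k<R}\Delta_k\kappa_k^2\le\frac{dR\eta}{J\Lambda}\le\eta^2. \tag{9}$$

Fix round $k$. Let $e^{(j)}$ and $w_j$ be the error and the public state at time $\tau_j$. Subtracting the two updates gives

$$e^{(j)}=(1-j/J)\,e_k+\Phi_j+h\sum_{i<j}\big[m_\nu(\tau_i,\theta_{\tau_i})-m_\nu(\tau_i,w_i)\big], \tag{10}$$

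where

$$\Phi_j=h\sum_{i<j}\big[Y_i-m_\mu(\tau_i,\theta_{\tau_i})\big]+h\sum_{i<j}(a_{\tau_i}-\hat a_k).$$

The first sum in $\Phi_j$ has orthogonal increments, so its norm is at most $\Delta_k\kappa_k$. By (3) and (9),

$$\|\Phi_j\|\le f_k:=\Delta_k\sqrt{V_k}+\eta\sqrt{\Delta_kE_k}+2\Delta_k\kappa_k.$$

By (2) and (9), $\sum_kf_k^2/\Delta_k\le C\eta(D+1)$.

Let $\bar e=\max_j\|e^{(j)}\|$. The map $m_\nu(\tau_i,\cdot)$ is $(\Lambda/t_k)$-Lipschitz, so the last term of (10) has norm at most $\eta\bar e$. Hence $\bar e\le\frac43(\|e_k\|+f_k)$. At $j=J$ the first term of (10) vanishes, and therefore

$$\|e_{k+1}\|\le f_k+\eta\bar e\le\tfrac13\|e_k\|+\tfrac43f_k.$$

Since $\Delta_{k+1}\ge\frac34\Delta_k$,

$$\frac{\|e_{k+1}\|}{\sqrt{\Delta_{k+1}}}\le\frac12\frac{\|e_k\|}{\sqrt{\Delta_k}}+\frac{2f_k}{\sqrt{\Delta_k}}.$$

We have $e_0=0$. Taking $\ell_2$ norms over $k$ proves the first claim.

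Now set $u_k=h\sum_{i<J}(N_{\tau_i}-N_{t_k})$. It has conditional mean zero given $\theta_{t_k}$, and $\|u_k\|\le\Delta_k\sqrt{V_k}$. So (2) gives the bound on $u_k$. For $r_k=e_{k+1}-u_k$, the estimates above give

$$\|r_k\|\le\eta\sqrt{\Delta_kE_k}+2\Delta_k\kappa_k+\tfrac43\eta(\|e_k\|+f_k).$$

Square, divide by $\Delta_k$ and sum. The result is at most $C\eta^2(D+1)$. ∎

### A.4 Proof of Proposition 4

Let $s_k=\sum_{i\le k}h_i$, $\ X_k=\sum_{i\le k}\sqrt{h_i}Z_i$ and $p_k=1/(2-s_k)$. Minimizing over $v$ shows that $|v|^2+p_k|x+\sqrt{h_k}v|^2\ge p_{k-1}|x|^2$. Hence

$$\|v_k\|^2+p_k\|X_k\|^2\ge p_{k-1}\|X_{k-1}\|^2+d\,p_kh_k.$$

The function $1/(2-s)$ has slope at least $1/4$ on $[0,1]$, so

$$\sum_kp_kh_k\ge\ln2+\tfrac18\sum_kh_k^2\ge\ln2+\frac1{8R}.$$

Sum over $k$, using $\|X_R\|^2=d/2$ and $D=\frac d2\ln2-\frac d4$. This gives $\frac12\sum_k\|v_k\|^2\ge D+d/(16R)$. Finally, $D\le d/8$. ∎

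## Appendix B. Proofs of the main theorems

### B.1 Proof of Theorem 1

**Exactness.** Consider the following ideal experiment. Draw independent $S\sim\mathrm{Unif}\{\pm1\}^n$ and $z\sim N(\lambda\mathbf 1,I_n)$, and put $x_i=S_iz_i$. Let $G=x\hat v^\top+G_\perp$, where $G_\perp$ has independent rows with law $N(0,I-\hat v\hat v^\top)$. Then

$$Z=\frac{G^\top S}{\sqrt n}=\hat v\,\frac{\sum_iz_i}{\sqrt n}+\frac{G_\perp^\top S}{\sqrt n}\sim N(v,I),$$

and the second term is independent of $(S,z)$. The vector $x$ has density $\rho$ with respect to $N(0,I_n)$. It has the same level as $z$.

Step 2 draws the level from its ideal law; call the probabilities $\alpha_j$. In step 3, acceptance depends only on $x$. The accepted matrix thus has the ideal law given its level, and SIGN supplies $S$ with the ideal law given that matrix. In step 4, each candidate $(Z,z)$ has the ideal joint law, and acceptance conditions it on level $j_*$. Averaging over levels proves exactness.

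**Level and index.** In the ideal experiment,

$$\mathbb E\rho(x)=\cosh(\lambda^2)^n\le e^{m^2/(2n)}<2.$$

By Markov's inequality, the level is at least $i$ with probability at most $2^{2-i}$. Its mean and its entropy are therefore bounded by constants.

Given level $j$, the accepted index is geometric with mean at most $2^j/\alpha_j$. So the level and the index together take $O(1)$ bits in expectation. The expected number of scanned candidates is at most $2^{j_*+1}=O(md^2)$. Since $n\le bm^2$, the expected time is polynomial.

**Payload.** The source in step 3 has $I\ln2\le\frac12\ln(1+\lambda^2)\le\lambda^2/2$, by the capacity of the Gaussian channel. Lengths are nonnegative, so step 3 contributes at most the unconditional ideal length of SIGN. By Proposition 2 with $\varepsilon/2$, this is at most $m/2+C_\varepsilon m^{1/2+\varepsilon}$.

In step 4, the payload of a candidate has length at most $C\sum_i(1+|v_i|/\chi_i)$. Since $\mathbb E\chi_i^{-2}=1$, its $L^2$ norm is at most $Cd'\sqrt m$. By Cauchy–Schwarz, step 4 contributes at most $Cd'\sqrt{m\alpha_{j_*}}\le C$.

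Sending $m$ costs $O(\log 2m)$, and $m\le1+|v|^2$ for the original $v$. ∎

### B.2 Proof of Theorem 2

Exactness and the number of calls follow from Lemma 1.

The first call has $\|v\|^2\le t_0M=1$. The last has $\|v\|^2\le2\|e_R\|^2/s+2sM$. Since $\Delta_R\le s\le1/M$, Proposition 3 bounds this by $C\eta(D+1)+2$.

Put $u_{-1}=r_{-1}=0$. The argument in round $k$ is $v_k=v_k'+v_k''$, where

$$v_k'=\sqrt{\Delta_k}\,a_{t_k}+\frac{u_{k-1}}{\sqrt{\Delta_k}},\qquad v_k''=\sqrt{\Delta_k}\,(\hat a_k-a_{t_k})+\frac{r_{k-1}}{\sqrt{\Delta_k}}.$$

By (9) and Proposition 3, $\sum_k\|v_k''\|^2\le C\eta^2(D+1)$.

By (2) and (3), $\sum_k\Delta_k\|a_{t_{k+1}}-a_{t_k}\|^2\le C\eta D$. Since $\mathbb E\langle a_{t_k},u_k\rangle=0$,

$$\sum_k\big|\mathbb E\langle a_{t_{k+1}},u_k\rangle\big|\le\Big(\sum_k\Delta_k\|a_{t_{k+1}}-a_{t_k}\|^2\Big)^{1/2}\Big(\sum_k\frac{\|u_k\|^2}{\Delta_k}\Big)^{1/2}\le C\eta D.$$

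Expanding the squares and using (2) gives $\sum_k\|v_k'\|^2\le2e^{2\eta}D+C\eta D$. Finally,

$$\sum_k\|v_k\|^2\le(1+\eta)\sum_k\|v_k'\|^2+(1+\eta^{-1})\sum_k\|v_k''\|^2\le2D+C\eta(D+1).\qquad∎$$

### B.3 Proof of Theorem 3

Put $\bar K=K+\Gamma$ and run TRACK with $\eta=\frac14(\Gamma/\bar K)^{1/3}$. By Theorem 2, the number of calls is $R'\le18\,\Gamma^{2/3}\bar K^{1/3}\le18\bar K$, and $\sum\mathbb E|v|^2\le C\bar K$.

We control only second moments of $v$, so we split large arguments to bound the time. Send $p=\max\{1,\lceil|v|^2/\bar K\rceil\}$. Call SHIFT$(v/\sqrt p)$ independently $p$ times, and divide the sum of the outputs by $\sqrt p$. The result has law $N(v,I)$, so the analysis of TRACK is unchanged.

By Theorem 1, given $v$, this takes expected time $p\cdot\mathrm{poly}(d,\bar K)$. Its expected length is at most

$$\tfrac12|v|^2+C_\varepsilon(1+|v|^2)^{1/2+\varepsilon}+C_\varepsilon|v|^2\bar K^{\varepsilon-1/2}.$$

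Sum over the calls and apply Jensen's inequality to the middle term. The total expected length is at most

$$D+C\eta K+C_\varepsilon(R')^{1/2-\varepsilon}\bar K^{1/2+\varepsilon}\le D+C_\varepsilon\Gamma^{1/3}\bar K^{2/3}(\bar K/\Gamma)^{\varepsilon}.$$

The cases $K\le\Gamma$ and $K>\Gamma$ give the stated bound. The number of oracle calls is $O(RJ)=O(d\bar K\ln M)$. Since $\sum\mathbb Ep\le R'+C$, the expected time is polynomial. ∎

### B.4 Proofs of the corollaries

For Corollary 1, take $\nu=N(0,(1-\sigma^2)I)$. Obtain $\mu$ by subtracting $\sigma^2I$ from each covariance. Then $m_\nu$ is linear, and each $\mu_{t,\theta}$ is an explicit Gaussian mixture.

For Corollary 2, take $\mu=Q$, $\ \nu=P$ and $\sigma^2=\delta^2/(Ld)$. Smoothing does not increase the divergence. Since $\mathbb E_Q\nabla f=0$, the divergence between $Q$ and its translate by $z$ is at most $L|z|^2/2$. Pinsker's inequality then shows that smoothing moves $Q$ by at most $\delta/2$ in total variation. Talagrand's inequality gives $\mathbb E_Q|Y|^2\le2d+4K$, which yields the stated $\Gamma$.

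Let $\mathcal L\ge1$ be the length bound of Theorem 3 with $K$ in place of $D$. The encoder runs the whole algorithm before sending, and signals an abort with one bit. It aborts if the length exceeds $8\mathcal L/\delta$, or if the time or some $|\theta|$ exceeds a polynomial threshold. By Markov's inequality, the thresholds can be chosen so that the ideal run aborts with probability at most $\delta/4$.

Every posterior is smooth and strongly log-concave, with condition number at most $L/\alpha$. Gradient descent followed by Langevin Monte Carlo samples such a law within total variation $\delta'$, in time polynomial in the stated parameters and $1/\delta'$ (Dalalyan, 2017). Choose $\delta'$ so that the errors of all calls sum to at most $\delta/(8\mathcal L)$.

The real and ideal runs can then be coupled to agree except with that probability. The total variation error is at most $\delta$, and the expected length grows by $O(1)$. ∎

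## Appendix C. Proofs of the lemmas

### C.1 Proof of Lemma 1

(i) The function $\omega$ is $1$-Lipschitz. On round $k$ it therefore lies between $(1-\eta)\omega(t_k)$ and $(1+\eta)\omega(t_k)$. With the definition of $\Delta_k$, this gives the claims about step sizes.

It also shows that each round contributes at least $4\eta/5$ to $\int dt/\omega$. We have $1-t_R\ge3/(4M)$, so

$$\int_{t_0}^{t_R}\frac{dt}{\omega(t)}\le\Lambda\ln M+\ln(4M/3)\le3\Gamma.$$

Hence $R\le4\Gamma/\eta$.

(ii) Condition on everything before the call to SHIFT in round $k$, including $c_k$. Then $\sqrt{\Delta_k}Z/J-hc_k$ has law $N(0,(h/J)I)$, which is the law of $\bar g$. It is independent of $(g_j-\bar g)_j$. Therefore the vectors $\xi_j=W_j-hc_k$ are independent with law $N(0,hI)$.

Each private update thus has the form $\theta\mapsto\theta+hY_j+\xi_j$. Given the earlier draws and noises, $Y_j\sim\mu_{\tau_j,\theta}$ and $\xi_j$ are independent. This is the transition of (1), because $Y$ has law $\mu_{t,\theta_t}$ given the path up to time $t$. Steps 1 and 3 are the same transition over $[0,t_0]$ and $[t_R,1]$. ∎

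### C.2 Proof of Lemma 2

The innovation $\bar B_t=\theta_t-\int_0^tm_\mu(s,\theta_s)\,ds$ is a Brownian motion in the filtration of $\theta$. The process $m_\mu(t,\theta_t)$ is a square-integrable martingale. On $[t_0,1]$, the function $m_\nu$ has at most linear growth, so $\sup_t|a_t|\in L^2$. The stochastic integrals below are therefore martingales.

**Size of the drift.** Let $\varphi_\nu(t,\theta)=\ln\int e^{\langle\theta,y\rangle-t|y|^2/2}\nu(dy)$, and define $\varphi_\mu$ likewise. Each satisfies

$$\nabla\varphi=m,\qquad\partial_t\varphi+\tfrac12\operatorname{tr}\nabla^2\varphi=-\tfrac12|m|^2. \tag{11}$$

Itô's formula gives

$$d(\varphi_\mu-\varphi_\nu)(t,\theta_t)=\langle a_t,d\bar B_t\rangle+\tfrac12|a_t|^2dt.$$

The mean of $(\varphi_\mu-\varphi_\nu)(t,\theta_t)$ is the divergence between the laws of $\theta_t$ under $\mu$ and under $\nu$. It is nonnegative, and it equals $D$ at $t=1$. With $A(t)=\|a_t\|^2$, we obtain

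$$\int_{t_0}^1A(t)\,dt\le2D.$$

This is a form of the identity of Verdú (2010), and it gives the first claim in (2).

**Martingale decomposition.** Differentiate (11) in $\theta$ and apply Itô's formula again. This gives $dm_\nu(t,\theta_t)=\Sigma_\nu(d\bar B_t+a_t\,dt)$. Define

$$N_t=m_\mu(t,\theta_t)-m_\mu(t_0,\theta_{t_0})-\int_{t_0}^t\Sigma_\nu\,d\bar B.$$

Then $da_t=dN_t-\Sigma_\nu a_t\,dt$. Over any part of round $k$, the integral of $\Sigma_\nu a_t$ has norm at most

$$(\Lambda/t_k)\sqrt{\Delta_kE_k}\le\eta\sqrt{E_k/\Delta_k}.$$

This proves (3).

**Variation of the drift.** Put $V(t)=\|N_t\|^2$. Itô's formula for $|a_t|^2$ gives

$$dA=dV-2\,\mathbb E\langle a_t,\Sigma_\nu a_t\rangle\,dt,\qquad\text{so}\qquad0\le dV\le dA+\frac{2\Lambda}{t}A\,dt.$$

In particular, $t^{2\Lambda}A(t)$ is nondecreasing. On round $k$ we have $t/t_k\le1+\eta/\Lambda$, so $A(t)\ge e^{-2\eta}A(t_k)$. This gives the third claim in (2).

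Finally, integrate against $\omega$ and integrate by parts. We have $\omega(1)=0$, $\ |\omega'|\le1$ and $\Lambda\omega(t)\le t$. Hence

$$\int_{t_0}^1\omega\,dV\le-\omega(t_0)A(t_0)+\int_{t_0}^1\Big(-\omega'+\frac{2\Lambda\omega}{t}\Big)A\,dt\le6D.$$

Since $\Delta_k\le\frac43\eta\,\omega(t)$ on round $k$, we conclude that $\sum_k\Delta_kV_k\le8\eta D$. ∎
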